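# The Number of Principal Components Required by an Evolving Graph

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A doubly functional graphical model attaches a sparse precision matrix to each time point of a $p$-variate Gaussian process, and is fitted by reducing each curve to $M$ functional principal components. We ask how small $M$ can be when the graph evolves, and answer by minimizing the unexplained variance over all processes with the given precision matrices. Suppose that a graph of bounded degree is rewired at random $L$ times. When $p$ is large relative to $L$, the unexplained fraction $\tau$ asymptotically obeys
$$\arcsin\sqrt{\tau}+\arcsin\sqrt{M/L}\ \geqslant\ \arcsin\sqrt{d_1},$$
where $d_1$ is the squared Wasserstein distance per node from the cross-sectional distribution to independence. A matching construction shows that each rewiring costs exactly $d_1$ components per node, and attains the whole curve for homogeneous networks. When rewirings are very numerous, the cost saturates at order $p^{1-1/w}$, where the integer $w$ is an approximate factor width of the covariance matrix. This exponent can jump as correlations strengthen on an unchanged sequence of graphs.

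*Some key words*: Factor width; Functional precision matrix; Functional principal component; Graphical model; High-dimensional data; Wasserstein distance.

## 1. INTRODUCTION

Functional graphical models describe conditional dependence among $p$ random curves $X_1(\cdot),\ldots,X_p(\cdot)$. The static version assigns one graph to the whole process (Qiao et al., 2019; Zapata et al., 2022). The doubly functional version of Qiao et al. (2020) assigns a graph to each time $u$, namely the support of $\Theta(u)=\Sigma(u)^{-1}$, where $\Sigma(u)=\mathrm{cov}\{X(u)\}$. Their estimator replaces every curve by its leading $M$ principal components, and their theory assumes that the discarded variance vanishes uniformly over nodes.

The model thus asks the graph to be flexible and the curves to be simple, and these requirements compete. If $X_j(u)=\xi_j\phi_j(u)$ for all $j$, then $\Theta(u)$ is a diagonal rescaling of a fixed matrix, so the graph cannot change at all. In the other direction, a network that passes through $L$ configurations can always be produced with $\min(L,p)$ components, by taking $X(u)=\Sigma(u)^{1/2}\zeta$ for a standard normal vector $\zeta$. We know of no work on what lies between these observations.

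In this paper, we ask how many principal components an evolving graph requires. The network fixes the covariance function only on the diagonal, so we optimize over all of its positive semidefinite extensions. Our lower bounds therefore apply to every process that could have generated the network.

Table 1 gives the answer for a sparse network whose nodes are reshuffled $L$ times. The numbers $d_1\geqslant d_2\geqslant\cdots$ are computed from a single covariance matrix: $d_w$ measures its distance from factor models in which each factor loads on at most $w$ nodes.

Table 1: *Components per node needed to leave a fraction $\delta<d_1$ of the variance unexplained.*

| Setting | Number of components |
|---|---|
| $L\to\infty$, $(\log L)^2=o(\log p)$, then $\delta\to0$ | $\sim d_1L$ |
| The same $L$, fixed $\delta$, homogeneous network | $\sim L\sin^2(\arcsin\sqrt{d_1}-\arcsin\sqrt\delta)$ |
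| $L\geqslant p^{w-1}$ and $d_w<\delta<d_{w-1}$ | $\asymp p^{1-1/w}$ |

The results have three implications. First, an assumption of rapid eigenvalue decay is also an assumption that the graph is rarely rewired. Second, with too few components, the truncated covariance nearly vanishes on the true edges. Third, the obvious way of generating a process from a network can be very wasteful. For randomly paired nodes with correlation $0.8$, the process $\Sigma(u)^{1/2}\zeta$ needs $0.75L$ components to explain 95% of the variance, whereas the optimum is $0.056L$.

## 2. METHODOLOGY

### 2·1. *Notation*

Let $V=\{1,\ldots,p\}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the semidefinite order, $A_{SS}$ for a principal submatrix and $e_j$ for a coordinate vector. A matrix is $D$-sparse if each row and column has at most $D$ non-zero entries. Random variables are regarded as elements of a Hilbert space, with $\langle x,y\rangle=\mathbb E(xy)$. Put $a(x)=\arcsin\sqrt{x\wedge1}$ and
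$$\Psi(d,\alpha)=\sin^2\big[\{a(d)-a(\alpha)\}_+\big].$$

### 2·2. *Networks and their realizations*

A *network* is a measurable map $\Sigma(\cdot)$ from $[0,1]$ to the nonsingular $p\times p$ correlation matrices. Its edge set is $E(u)=\{(j,k):j\ne k,\ \Theta_{jk}(u)\neq0\}$. A *realization* is a centred, measurable Gaussian process with $\mathrm{cov}\{X(u)\}=\Sigma(u)$ for all $u$.

Let $X_j(u)=\sum_l\xi_{jl}\phi_{jl}(u)$ be the Karhunen–Loève expansion, with eigenvalues $\omega_{j1}\geqslant\omega_{j2}\geqslant\cdots$. Node $j$ may keep $M_j$ terms, subject to the budget $\sum_jM_j\leqslant pM$, where $M\geqslant1$. We denote the truncated curve by $X_{j,M}$ and put $\Sigma_{jk,M}(u)=\mathrm{cov}\{X_{j,M}(u),X_{k,M}(u)\}$. The unexplained fraction of variance is
$$\tau_M(X)=\min_{(M_j)}\frac1p\sum_j\sum_{l>M_j}\omega_{jl}=\min_{(H_j)}\frac1p\sum_j\int_0^1\mathrm{dist}^2\{X_j(u),H_j\}\,du,\tag{1}$$
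where the $H_j$ are linear spaces of random variables with $\sum_j\dim H_j\leqslant pM$. The second equality is the usual optimality of principal components. Our object of study is $\tau_M^*=\inf_X\tau_M(X)$, the infimum being over all realizations.

The squared Wasserstein distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,A)$ is
$$\mathcal W^2(\Sigma,A)=\min \mathbb E|X-X'|_2^2=\mathrm{tr}\,\Sigma+\mathrm{tr}\,A-2\,\mathrm{tr}(\Sigma^{1/2}A\Sigma^{1/2})^{1/2},$$
and a jointly Gaussian coupling attains it (Olkin & Pukelsheim, 1982). Let $\mathcal F_w$ be the cone of sums $\sum_mb_mb_m^{\mathrm T}$ in which each $b_m$ has at most $w$ non-zero entries. These are the matrices of factor width at most $w$ (Boman et al., 2005). Define
$$d_w(\Sigma)=\frac1p\min_{A\in\mathcal F_w}\mathcal W^2(\Sigma,A),\qquad \bar d_w=\int_0^1d_w\{\Sigma(u)\}\,du.$$

Suppose that $N\succ0$ satisfies $N_{SS}\preceq I$ whenever $|S|\leqslant w$. Then $\mathrm{tr}(NA)\leqslant\mathrm{tr}\,A$ on $\mathcal F_w$, so the inequality $2X^{\mathrm T}X'\leqslant X^{\mathrm T}N^{-1}X+X'^{\mathrm T}NX'$ gives
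$$d_w(\Sigma)\geqslant1-p^{-1}\mathrm{tr}(\Sigma N^{-1}).\tag{2}$$

We call a network *homogeneous* if all diagonal entries of all the matrices $\Sigma(u)^{1/2}$ equal one number $c$. Relabellings of a circulant matrix are an example. Taking $A=c^2I$ and $N=\Sigma^{1/2}/c$ shows that then $d_1=1-c^2$.

### 2·3. *An economical realization*

Suppose that $\Sigma(u)=\Sigma_t$ on the $t$th of $L$ equal intervals, which we call epochs. A pair $v=(j,t)$ is a *site*. The following three steps produce an array that has nearly the right covariance in each epoch and nearly low rank at each node.

*Step* 1. Factorize $\Sigma_t\approx B_tB_t^{\mathrm T}$, where $B_t$ is square and sparse with rows of unit length. Let $B=\oplus_tB_t$, $c_v=B_{vv}$ and $q_v=1-c_v^2$. Write
$$B=\mathrm{diag}(c_v)+\mathrm{diag}(q_v^{1/2})F,$$
where $F$ has zero diagonal and unit rows. If $q_v=0$, let row $v$ of $F$ be the indicator of $(j+1,t)$, with $j+1$ read modulo $p$.

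*Step* 2. Independently for each node, split its sites uniformly at random into groups of size $m$. Give each site a share $\alpha_v\in(0,1)$, such that the shares in each group have an integer sum. By Horn (1954), each group carries an orthogonal projection matrix $\Pi$ with diagonal $(\alpha_v)$. Let $T$ have rows
$$T_v^{\mathrm T}=\cos\theta_v\,\frac{\Pi e_v}{\alpha_v^{1/2}}+\sin\theta_v\,\frac{(I-\Pi)e_v}{(1-\alpha_v)^{1/2}},\qquad\theta_v=a(q_v)-a(\alpha_v).\tag{3}$$
These rows have unit length, and $T_{vv}=q_v^{1/2}$. Hence
$$T=\mathrm{diag}(q_v^{1/2})+\mathrm{diag}(c_v)O,$$
where $O$ has zero diagonal and unit rows, and is block diagonal over the groups.

*Step* 3. For a standard normal array $\zeta$ and a large integer $R$, set
$$z=R^{-1/2}\sum_{r=0}^{R-1}(OF)^r\zeta,\qquad z'=Fz.$$
The sum telescopes to give
$$(Bz-Tz')_v=c_vR^{-1/2}\{\zeta-(OF)^R\zeta\}_v.\tag{4}$$
We shall show that $z$ is nearly white within epochs and $z'$ is nearly white within groups. The array $Bz\approx Tz'$ therefore takes its covariance across nodes from $B$, and its covariance within groups from $T$.

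### 2·4. *Relationship to earlier work*

Processes with a prescribed $\Sigma(\cdot)$ are usually built by coregionalization, $X(u)=A(u)Z(u)$ with independent latent curves (Gelfand et al., 2004), as in the simulations of Qiao et al. (2020). Zhang et al. (2021) instead induce a time-varying graph from graphs on basis coefficients. Neither approach seeks the smallest dimension per node. Zapata et al. (2022) and Dey et al. (2022) relate basis expansions to a static graph, while Guo et al. (2025) sharpen the sampling error of the covariance smoothers. The error studied here concerns an evolving graph, and remains when the population is known.

Our closest mathematical antecedent concerns one scalar per vertex of a tree. For $M=1$ and randomly paired nodes with correlation $\rho$, our lower bound vanishes exactly when $\rho\leqslant2(L-1)^{1/2}/L$. This is the spectral radius of the regular tree (Kesten, 1959), which Gaussian waves attain (Elon, 2009; Csóka et al., 2015; Backhausz et al., 2015). Deshpande et al. (2018) use such waves on trees of cliques. Step 3 borrows their idea of averaging over spheres. It applies the idea to subspaces of any dimension and to arbitrary sparse precision matrices, whose graphs need not resemble trees.

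The semidefinite programme in Lemma 4 comes from quantum state discrimination (Yuen et al., 1975), which Johnston et al. (2025) connect with factor width. The angular form of Theorem 1 resembles the uncertainty principle of Landau & Pollak (1961). The replication count $p^{1-1/w}$ in Theorem 3(i) is familiar from distributed joins (Afrati & Ullman, 2010).

## 3. THEORY

Throughout, $s\geqslant1$, $\Lambda\geqslant1$ and $w$ are fixed. All results use the first condition below, and only the lower bounds use the second.

*Condition* 1. Every $\Sigma(u)$ belongs to the class $\mathcal S$ of correlation matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$ whose inverses have at most $s$ non-zero off-diagonal entries per row.

*Condition* 2. The network is random and jointly measurable. For each $u_1\in[0,1/L)$, with $u_t=u_1+(t-1)/L$, the matrices $\Sigma(u_1),\ldots,\Sigma(u_L)$ are independent, and the law of each is invariant under relabelling of the nodes.

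Condition 1 is the exactly sparse class of Qiao et al. (2020), with bounded degree, standardized variances and a bounded largest eigenvalue. Condition 2 says that the network forgets its wiring within time $1/L$. The realization may be chosen after the whole network has been drawn, and $o_p(1)$ refers to that draw.

The simplest example is the *reshuffled network*, which applies an independent uniform permutation to a template $\Sigma_0\in\mathcal S$ in each epoch. Gradual change is also allowed. For instance, let the $W_i$ be adjacency matrices of independent uniform perfect matchings, and let $\chi$ be smooth, supported in $(-1,1)$ and bounded by $1/3$. After standardization, the precision matrices $I+\sum_i\chi(2Lu-i)W_i$ satisfy both conditions.

**THEOREM 1.** *Suppose that Conditions 1 and 2 hold, $p\to\infty$ and $(\log L)^2=o(\log p)$, where $L$ may be fixed.*

*(i) We have $\tau_M^*\geqslant\Psi(\bar d_1,M/L)-o_p(1)$.*

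*(ii) Uniformly over realizations and over allocations $(M_j)$,*
$$\frac1p\int_0^1\sum_{(j,k)\in E(u)}\Sigma_{jk,M}(u)^2\,du\leqslant\frac{8sM}{L}+o_p(1).$$

We make two remarks. First, Condition 3(iv) of Qiao et al. (2020) makes $\tau_M(X)$ vanish. In the setting of Theorem 1 this forces $M\geqslant\{\bar d_1-o_p(1)\}L$. Since their Condition 3 also requires $M=o(n^{1/10})$, where $n$ is the sample size, it implicitly limits the number of rewirings. Second, their estimator is built on $\Sigma_M(u)$. Part (ii) shows that when $M=o(L)$, its entries on the true edges tend to zero in mean square, however strong those edges are.

The next result shows that Theorem 1(i) is sharp.

**THEOREM 2.** *Suppose that Condition 1 holds, that the network is constant on each of $L$ epochs, and that $L\to\infty$, with $p\geqslant2$ arbitrary.*

*(i) If $M\geqslant(\bar d_1+\gamma)L$ for some fixed $\gamma>0$, then $\tau_M^*\to0$.*

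*(ii) If the network is homogeneous and $M/L\to\alpha\in(0,1]$, then $\tau_M^*\leqslant\Psi(\bar d_1,\alpha)+o(1)$.*

Linear growth in $L$ must stop, because $p$ components always suffice. In fact it stops well before that.

**THEOREM 3.** *Suppose that Condition 1 holds.*

*(i) If $M/p^{1-1/w}\to\infty$, then $\tau_M^*\leqslant\bar d_w+o(1)$, uniformly over networks.*

*(ii) If Condition 2 also holds and $M^{w+1}=o(L\wedge p^w)$, then $\tau_M^*\geqslant\bar d_w-o_p(1)$.*

For $L\geqslant p^w$, it follows that $\tau_M^*=\bar d_w+o_p(1)$ throughout the range $p^{1-1/w}\ll M\ll p^{1-1/(w+1)}$. As a function of $\log M/\log p$, the optimal error is thus a staircase with steps at $1/2,2/3,3/4,\ldots$.

Since $\Psi(d,\alpha)\leqslant\delta$ is equivalent to $\alpha\geqslant\Psi(d,\delta)$, inverting the three theorems gives Table 1.

**COROLLARY 1.** *Consider reshuffled networks with $p\to\infty$ and $d_w(\Sigma_0)\to d_w$ for each $w$. Fix $\delta\in(0,d_1)$ and let $M(\delta)=\inf\{M\geqslant1:\tau_M^*\leqslant\delta\}$.*

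*(i) If $L\to\infty$ and $(\log L)^2=o(\log p)$, then*
$$\Psi(d_1,\delta)-o_p(1)\leqslant M(\delta)/L\leqslant d_1+o(1).$$
*For homogeneous networks, $M(\delta)/L\to\Psi(d_1,\delta)$ in probability.*

*(ii) If $w\geqslant2$, $d_w<\delta<d_{w-1}$ and $L\geqslant p^{w-1}$, then $M(\delta)/p^{1-1/w}$ is bounded away from zero and infinity in probability.*

The bounds in part (i) meet as $\delta\to0$, so the cost $d_1$ per rewiring is exact for every template. Two cases are not settled here. One is the exact constant at fixed $\delta$ for inhomogeneous templates. The other is the order of $M(\delta)$ for $L$ between the two regimes, where we obtain only $L^{1/w}\lesssim M(\delta)\lesssim L\wedge p^{1-1/w}$. We also claim no uniform bounds on the derivatives of the constructed curves.

## 4. EXAMPLES

Let the template consist of disjoint modules of size $b$, with correlation $\rho\in(0,1)$ inside each module. Its reshuffled network is homogeneous. With $\lambda=1+(b-1)\rho$, we claim that
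$$d_w=\Psi(\lambda/b,\,w/b)\qquad(w\leqslant b).\tag{5}$$

To see this, let $P$ project onto the vectors that are constant on modules. The template is $\Sigma^{[\lambda]}=\lambda P+(b-\lambda)(b-1)^{-1}(I-P)$. The matrix $\Sigma^{[w]}$ is proportional to the sum of $1_S1_S^{\mathrm T}$ over all $w$-subsets $S$ of modules, so it lies in $\mathcal F_w$. If $\lambda\leqslant w$, the template is a convex combination of $I$ and $\Sigma^{[w]}$, and $d_w=0$.

Otherwise, put $\vartheta=a(\lambda/b)-a(w/b)$ and $A=\Sigma^{[w]}\cos^2\vartheta$. Then $\mathcal W^2(\Sigma^{[\lambda]},A)=p\sin^2\vartheta$. The matrix $N=(\Sigma^{[\lambda]}A^{-1})^{1/2}$ equals $n_1P+n_2(I-P)$, with $n_1\geqslant n_2$ and $n_2+(n_1-n_2)w/b=1$. It is therefore admissible in (2), which gives the matching bound $d_w\geqslant\sin^2\vartheta$.

Table 2: *Values from (5) and Corollary 1, with $\delta=0.05$.*

| $b$ | $\rho$ | $d_1$ | $d_2$ | $d_3$ | $d_4$ | Limit of $M(\delta)/L$ | Saturated $M(\delta)$ |
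|---|---|---|---|---|---|---|---|
| 2 | 0.8 | 0.200 | 0 | 0 | 0 | 0.056 | $p^{1/2}$ |
| 3 | 0.5 | 0.111 | 0 | 0 | 0 | 0.013 | $p^{1/2}$ |
| 3 | 0.8 | 0.302 | 0.057 | 0 | 0 | 0.121 | $p^{2/3}$ |
| 5 | 0.9 | 0.535 | 0.318 | 0.150 | 0.031 | 0.314 | $p^{3/4}$ |

Table 2 illustrates two points. First, the graphs alone do not determine the exponent. For small $\delta$ it is $1-1/\lceil\lambda\rceil$, so rewired triangles need order $p^{1/2}$ components if $\rho\leqslant1/2$ and order $p^{2/3}$ if $\rho>1/2$.

Second, the optimal process is far from the obvious one. Under $X(u)=\Sigma(u)^{1/2}\zeta$, a node that never meets the same partner twice has one leading eigenvalue and $L-1$ eigenvalues equal to $d_1/L$. Its unexplained variance is $d_1(1-M/L)$, which gives the figure $0.75L$ in Section 1.

## A. TECHNICAL PROOFS

Below, $\epsilon\in(0,1/2)$ is fixed and is finally sent to zero. The constants $C$ and $D$ may depend on $\epsilon$, but never on $p$, $L$ or $M$.

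### A·1. *Two preliminary lemmas*

Call a norm-bounded family of matrices *nearly sparse* if, for every $\eta>0$, there is a $D$ such that each member is within $\eta$ in operator norm of a $D$-sparse matrix. Sums, products and principal submatrices preserve this property. By the Weierstrass theorem, so does applying a continuous function to symmetric matrices with spectra in a fixed compact interval. In particular, $\mathcal S$ is nearly sparse.

**LEMMA 1.** *There is a $D$ such that each $\Sigma\in\mathcal S$ admits symmetric matrices $A$ and $N$, with spectra in $[D^{-1},D]$, having the following properties.*

*(a) $A=\sum_{i\leqslant D}\sum_mb_{im}b_{im}^{\mathrm T}$, where for each $i$ the $b_{im}$ have disjoint supports of size at most $w$. Moreover, $\mathcal W^2(\Sigma,A)<p\{d_w(\Sigma)+\epsilon\}$.*

*(b) $N$ is $D$-sparse, $N_{SS}\preceq I$ for $|S|\leqslant w$, and $\mathrm{tr}(\Sigma N^{-1})<p\{1-d_w(\Sigma)+\epsilon\}$.*

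*Proof.* We use a conditional gradient argument (Frank & Wolfe, 1956). Let $\eta=\epsilon/7$ and $K=5w/\eta^2$. An *atom* is a matrix $\eta I+K\sum_mb_mb_m^{\mathrm T}$, where the sum may be empty and the $b_m$ are unit vectors with disjoint supports of size at most $w$. The function $g(A)=\mathcal W^2(\Sigma,A)$ has gradient $I-N_0$, where
$$N_0=\Sigma^{1/2}(\Sigma^{1/2}A\Sigma^{1/2})^{-1/2}\Sigma^{1/2}.\tag{A1}$$
On the convex hull of the atoms, its second derivative in direction $U$ is at most $\Lambda^2(\Lambda/\eta)^{3/2}\|U\|_F^2$. This is at most $Cp$ when $U$ is a difference of two points of the hull.

Let $g_k\in[0,2p]$ be the minimum of $g$ over convex combinations of $k$ atoms. For $\theta\in(0,1)$, some $k\leqslant1+2/\theta^2$ has $g_k-g_{k+1}\leqslant\theta^2p$. Let $A$ attain $g_k$. For any atom $A'$, evaluating $g$ at $A+\theta(A'-A)$ gives
$$\mathrm{tr}\{(I-N_0)(A'-A)\}\geqslant-(1+C)\theta p\geqslant-\eta p,\tag{A2}$$
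where $\theta$ is taken to be a sufficiently small constant.

Put $h=\mathrm{tr}(\Sigma^{1/2}A\Sigma^{1/2})^{1/2}$, so that $h=\mathrm{tr}(N_0A)=\mathrm{tr}(\Sigma N_0^{-1})$. Choose a maximal family of disjoint sets $S$ with $|S|\leqslant w$ and $\|(N_0)_{SS}\|>1+\eta$. Let it have $n_0$ members and union $J$. Applying (A2) to the atom formed from their leading eigenvectors yields
$$\mathrm{tr}\,A-h+K\eta n_0\leqslant2\eta p.$$
It follows that
$$p\,d_w(\Sigma)\leqslant g(A)=p+\mathrm{tr}\,A-2h\leqslant p-h+2\eta p.\tag{A3}$$
Thus $h\leqslant3p$, $K\eta n_0\leqslant5p$ and $|J|\leqslant\eta p$.

Set $N_1=(1+\eta)^{-1}(N_0)_{J^cJ^c}\oplus I_J$. By maximality, $(N_1)_{SS}\preceq I$ for $|S|\leqslant w$. Since $\{(N_0)_{J^cJ^c}\}^{-1}\oplus0\preceq N_0^{-1}$, we have $\mathrm{tr}(\Sigma N_1^{-1})\leqslant h+4\eta p$. Together with (2) and (A3), this gives
$$g(A)\leqslant p(d_w+6\eta),\qquad\mathrm{tr}(\Sigma N_1^{-1})\leqslant p(1-d_w+6\eta).$$
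This proves (a). By (A1), the matrices $N_1$ form a nearly sparse family with spectra bounded away from zero. For (b), take a symmetric sparse matrix within a small constant $\eta'$ of $N_1$ and subtract $\eta'I$. □

For each $p$, the class $\mathcal S$ is compact and the inequalities involving $\Sigma$ in Lemma 1 are strict. A finite list of pairs $(A,N)$, closed under relabelling, therefore suffices. Under Condition 2, we choose the pairs for the $\Sigma(u_t)$ independently and uniformly among the valid members of this list. The resulting matrices $N_t$ are independent, with relabelling-invariant laws.

**LEMMA 2.** *For any realization and allocation, let $P_j$ project onto the span of the $\xi_{jl}$ with $l\leqslant M_j$ and $\omega_{jl}\geqslant\epsilon/M$. Then*
$$\sum_jP_j\preceq\frac{\Lambda M}{\epsilon}I,\qquad\frac1p\sum_j\int_0^1\|X_{j,M}(u)-P_jX_j(u)\|^2du\leqslant\epsilon.$$

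*Proof.* If $\|z\|=1$, then
$$\frac\epsilon M\sum_j\|P_jz\|^2\leqslant\sum_{j,l}\langle z,\xi_{jl}\rangle^2=\int_0^1\sum_j\langle z,X_j(u)\rangle^2du\leqslant\Lambda.$$
For the second claim, at most $pM$ further eigenvalues are discarded, and each is below $\epsilon/M$. □

### A·2. *Proof of Theorem 1*

For a matrix $\Omega$ indexed by the sites $V\times\{1,\ldots,L\}$, let $\Omega^{(t)}$ be its $p\times p$ block for epoch $t$, and let $\Omega_{(j)}$ be its $L\times L$ block for node $j$.

**LEMMA 3.** *Fix $D\geqslant2$. Let $\Gamma_1,\ldots,\Gamma_L$ be independent graphs on $V$ with degrees at most $D$ and relabelling-invariant laws. Let $p\to\infty$ with $(\log L)^2=o(\log p)$. With probability tending to one, uniformly over these laws,*
$$\sum_t\mathrm{tr}(\Omega^{(t)}Y_t)+\sum_j\mathrm{tr}(\Omega_{(j)}Z_j)\geqslant\mathrm{tr}\,\Omega-2\epsilon pL\tag{A4}$$
*holds simultaneously for all symmetric matrices such that:*

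- *$Y_t$ is supported on $\Gamma_t$ and the diagonal;*
- *$e_je_j^{\mathrm T}\preceq Y_t\preceq DI$ and $e_te_t^{\mathrm T}\preceq Z_j\preceq DI$ for all $j$ and $t$;*
- *$0\preceq\Omega\preceq DL^2I$ and $\mathrm{tr}\,\Omega\leqslant pL$.*

*Proof.* Let $W=\oplus_tY_t+\oplus_jZ_j$, so that the left side of (A4) is $\mathrm{tr}(\Omega W)$. We show that $W$ has few eigenvalues below $1-\epsilon$. Put $\theta=(2D-1)/(2D-1+\epsilon)$, and let $r=O(\log2L)$ be the least integer with $DL^2\theta^{2r}\leqslant\epsilon/2$.

The *patch* centred at $(j,t)$ consists of the sites $(k,t)$ with $k$ within distance $r$ of $j$ in $\Gamma_t$. Explore from a node $j_0$, which forms generation $0$. For each node $j$ of generation less than $r$, open the patch at $(j,t)$ for every epoch $t$ except the one in which $j$ was discovered. The other nodes of these patches join the next generation. Call $j_0$ *good* if no node is listed twice.

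At most $n_*=(LD^{r+1})^{r+1}=p^{o(1)}$ nodes and patches occur. Represent each $\Gamma_t$ as a graph with uniformly random labels, and reveal the labels as they are needed. Until a repetition occurs, the centre of a new patch is uniform among the unrevealed vertices of its graph. The patch meets a revealed vertex with probability at most $n_*^2/(p-n_*)$. If it does not, its new labels include a listed node with probability at most the same quantity. Hence $j_0$ fails to be good with probability at most $p^{-1+o(1)}$. By Markov's inequality, with probability tending to one, the fraction of nodes that are not good is at most $\epsilon/(2DL^2)$.

For good $j_0$, the patches are disjoint and are joined through their centres in a tree. On their union, define $W'$ as the sum of the compressions of the $Y_t$ to the individual patches and the compressions of the $Z_j$ to that union. Each site of the union is either the centre of its patch or the site at which its node was discovered. A patch has one centre, and a node has at most one discovery site. Applying the lower bound on $Y_t$ at each centre, and that on $Z_j$ at each discovery site, gives $I\preceq W'\preceq2DI$.

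Let $v=(j_0,t)$. The columns of $W$ and $W'$ agree at all sites within $r-1$ steps of $v$, where a step follows an edge or changes the epoch. Therefore
$$|(2DI-W)^re_v|_2=|(2DI-W')^re_v|_2\leqslant(2D-1)^r.$$
If $Q$ is the spectral projection of $W$ onto $[0,1-\epsilon)$, it follows that $Q_{vv}\leqslant\theta^{2r}$. Summing over all sites gives $\mathrm{tr}\,Q\leqslant\epsilon pL/(DL^2)$. Finally, $\mathrm{tr}(\Omega W)\geqslant(1-\epsilon)(\mathrm{tr}\,\Omega-\|\Omega\|\,\mathrm{tr}\,Q)$, which implies (A4). □

**LEMMA 4.** *Let $x_1,\ldots,x_L$ have Gram matrix $G$, and let $P$ be an orthogonal projection of finite rank. There are a matrix $Z$ with $e_te_t^{\mathrm T}\preceq Z\preceq\epsilon^{-1}I$ for all $t$, and numbers $\alpha_t\in[0,1]$ with $\sum_t\alpha_t\leqslant\mathrm{rank}\,P$, such that*
$$(1-\epsilon)\,\mathrm{tr}(GZ)\leqslant\epsilon+\sum_t\big\{\|Px_t\|\alpha_t^{1/2}+\|x_t-Px_t\|(1-\alpha_t)^{1/2}\big\}^2.$$

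*Proof.* Semidefinite duality, with strictly feasible point $Z=2I$, gives
$$\inf\{\mathrm{tr}(GZ):Z\succeq e_te_t^{\mathrm T}\text{ for all }t\}=\max\Big\{\sum_t(G_t)_{tt}:G_t\succeq0,\ \sum_tG_t=G\Big\}.$$
Represent the optimal $G_t$ as Gram matrices in mutually orthogonal spaces. The direct sums of the representing vectors have Gram matrix $G$. After enlarging the Hilbert space, we therefore obtain orthonormal $z_t$ with $\langle x_t,z_t\rangle^2=(G_t)_{tt}$. Take $\alpha_t=\|Pz_t\|^2$. Splitting $\langle x_t,z_t\rangle$ along $P$ and $I-P$ bounds the maximum by the sum in the lemma.

Let $Z_0$ be feasible and within $\epsilon$ of the infimum. Averaging the constraints shows that $Z_0\succ0$. For positive definite $Z$, the constraint $Z\succeq e_te_t^{\mathrm T}$ is equivalent to $(Z^{-1})_{tt}\leqslant1$. Hence $Z=\{(1-\epsilon)Z_0^{-1}+\epsilon I\}^{-1}$ has the required properties. □

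*Proof of Theorem* 1(i). Fix $u_1$, and take $N_t$ from Lemma 1 with $w=1$. Let $Y_t=f(N_t)$, where $f$ is a polynomial with $1/x\leqslant f(x)\leqslant1/x+\epsilon$ on $[D^{-1},D]$. The $Y_t$ have bounded sparsity and norm. They satisfy $Y_t\succeq N_t^{-1}\succeq e_je_j^{\mathrm T}$ and
$$\mathrm{tr}\{\Sigma(u_t)Y_t\}\leqslant p\,[1-d_1\{\Sigma(u_t)\}+2\epsilon].$$
Work on the event of Lemma 3 for their graphs, with $D$ enlarged. This event does not involve the realization.

For any realization, the covariance matrix $\Omega$ of the $X_j(u_t)$ has norm at most $\Lambda L$. Apply Lemma 4 at each node, with the projection onto its first $M_j$ scores. Put $\tau_{jt}=\|X_j(u_t)-X_{j,M}(u_t)\|^2$ and $d(u_1)=L^{-1}\sum_td_1\{\Sigma(u_t)\}$. Then (A4) gives
$$d(u_1)-6\epsilon\leqslant\frac1{pL}\sum_{j,t}\psi(\tau_{jt},\alpha_{jt}),\qquad\psi(\tau,\alpha)=\sin^2\{a(\tau)+a(\alpha)\},$$
where the $\alpha_{jt}$ have average at most $M/L$. The function $\psi$ is jointly concave on $[0,1]^2$, because
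$$\psi(\tau,\alpha)=\inf_{c>0}\big\{(1+c)\tau+(1+c^{-1})\alpha-(c^{1/2}\tau+c^{-1/2}\alpha)^2\big\}.$$
By Jensen's inequality, the average $\tau(u_1)$ of the $\tau_{jt}$ satisfies $a\{\tau(u_1)\}+a(M/L)\geqslant a[\{d(u_1)-6\epsilon\}_+]$. Equivalently,
$$\tau(u_1)\geqslant\Psi[\{d(u_1)-6\epsilon\}_+,M/L].$$

By Fubini's theorem, this holds outside a fraction $o_p(1)$ of the values of $u_1$. The function $\Psi$ is uniformly continuous. It is also convex in $d$, since it vanishes for $d\leqslant\alpha$ and equals $d+\alpha-2d\alpha-2\{\alpha(1-\alpha)d(1-d)\}^{1/2}$ otherwise. Averaging over $u_1$ completes the proof. □

*Proof of Theorem* 1(ii). The left side is at most $s$, so assume that $M\leqslant L$. Take $P_j$ from Lemma 2, and now let $\Omega$ be the covariance matrix of the $P_jX_j(u_t)$. Its entries are at most one in absolute value, and $\|\Omega\|\leqslant L\|\sum_jP_j\|\leqslant\Lambda L^2/\epsilon$.

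Let $U_t$ agree with $\Omega^{(t)}/(4s)$ on $E(u_t)$ and vanish elsewhere. It has zero diagonal and norm at most $1/4$, so
$$Y_t=I-U_t+2U_t^2\succeq(I+U_t)^{-1}\succeq e_je_j^{\mathrm T}.$$
Moreover, $Y_t$ is supported on pairs at distance at most two in $E(u_t)$, and this graph does not depend on the realization.

Let $\beta_t$ be the sum of the squared entries of $\Omega^{(t)}$ over $E(u_t)$. Then $\mathrm{tr}(\Omega^{(t)}U_t)=\beta_t/(4s)$. Since each column of $U_t$ has at most $s$ non-zero entries, $\mathrm{tr}(\Omega^{(t)}U_t^2)\leqslant s\|U_t\|_F^2=\beta_t/(16s)$. Thus (A4), together with Lemma 4 for $P=P_j$, gives
$$\frac1{8s}\sum_t\beta_t\leqslant\frac{p(M+\epsilon)}{1-\epsilon}+2\epsilon pL.$$
Average over $u_1$ as before. By Lemma 2 and the Cauchy–Schwarz inequality, replacing $P_jX_j$ by $X_{j,M}$ changes the normalized integral by at most $4s\epsilon^{1/2}$. □

### A·3. *Proof of Theorem 2*

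**LEMMA 5.** *Fix $D$, and let $L$ be sufficiently large in terms of $D$ and $\epsilon$. Let $B_1,\ldots,B_L$ be $D$-sparse with unit rows, define $q_v$ as in Step 1, and let $0\leqslant\alpha_v^0\leqslant q_v$. There are jointly Gaussian vectors $\tilde z_t\sim\mathcal N(0,I)$ and spaces $H_j$ such that*
$$\sum_j\dim H_j\leqslant\sum_v\alpha_v^0+\epsilon pL,\qquad\sum_{j,t}\mathrm{dist}^2\{(B_t\tilde z_t)_j,H_j\}\leqslant\sum_v\Psi(q_v,\alpha_v^0)+\epsilon pL.$$

*Proof.* Fix large $m$ and $R$. We may assume that $m$ divides $L$, since the leftover epochs contribute at most $mp$ to the error. In each group, choose shares $\alpha_v\in(0,1)$ with an integer sum and $\sum|\alpha_v-\alpha_v^0|\leqslant2$. Carry out Steps 1–3.

A *group move* passes to another site in the same group. A *network move* passes to a site at distance one or two in the symmetrized support graph of $F$, and so stays in the same epoch. Consider the walks from $v$ with at most $4R$ moves that alternate between the two types, including the empty walk. Call $v$ *regular* if these walks have distinct endpoints, and those containing a group move end outside the epoch of $v$.

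Reveal the groups as these walks require them. If the new partners always lie in epochs not seen before, then $v$ is regular. Boundedly many groups are revealed, and the partners are uniform among the ungrouped sites of their node. So $v$ is irregular with probability at most $C/L$. Fix a grouping with at most $Cp$ irregular sites.

The covariance $\mathrm{cov}(z_v,z_{v'})$ is $R^{-1}$ times a sum over pairs of walks, from $v$ and from $v'$, with a common endpoint. Each walk alternates between entries of $O$ and $F$, is weighted by their product, and ends with an entry of $F$ unless it is empty. Suppose that the two walks are not identical. Delete their common final segment, and follow the first by the reverse of the second. If both remain non-empty, the two steps at the junction have the same type and distinct outer ends, so merge them into one move. The result is an alternating walk from $v$ to $v'$ that contains a group move.

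This is impossible if $v$ is regular and $v'$ lies in its epoch. In that case only identical pairs contribute. Since $O$ and $F$ have unit rows, we get $\mathrm{cov}(z_v,z_{v'})=I(v=v')$.

For $z'$, the walks begin with an entry of $F$, so the same reduction gives a walk containing a network move. From a regular site, such a walk cannot end in the same group, because those endpoints belong to the empty walk and to single group moves. Hence $\mathrm{cov}(z'_v,z'_{v'})=I(v=v')$ for regular $v$ and $v'$ in its group. Likewise $\{(OF)^R\zeta\}_v$ has unit variance, so the right side of (4) has norm at most $2R^{-1/2}$.

Let $H_j$ be spanned by the coordinates of $\Pi z'$ over the groups of node $j$. Then $\sum_j\dim H_j\leqslant\sum_v\alpha_v\leqslant\sum_v\alpha_v^0+2pL/m$. In a group whose sites are all regular, (3) gives $\mathrm{dist}\{(Tz')_v,H_j\}\leqslant|\sin\theta_v|$. All the matrices involved have sparsity and norm bounded in terms of $D$, $m$ and $R$. The remaining groups therefore contribute at most $Cp$ to the squared errors.

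For the same reason, the epoch vectors $z_t=(z_{(j,t)})_{j\in V}$ satisfy
$$\sum_t\mathcal W^2\{\mathrm{cov}(z_t),I\}\leqslant\sum_t\|\mathrm{cov}(z_t)-I\|_F^2\leqslant Cp,$$
where we used $|x^{1/2}-1|\leqslant|x-1|$. Couple each $z_t$ optimally with a standard normal $\tilde z_t$, using additional independent Gaussian variables if necessary. The triangle inequality now yields
$$\Big[\frac1{pL}\sum_{j,t}\mathrm{dist}^2\{(B_t\tilde z_t)_j,H_j\}\Big]^{1/2}\leqslant\Big(\frac1{pL}\sum_v\sin^2\theta_v\Big)^{1/2}+2R^{-1/2}+CL^{-1/2}.$$
The average of $|\alpha_v-\alpha_v^0|$ is at most $2/m$. By uniform continuity, the averages of $\sin^2\theta_v$ and $\Psi(q_v,\alpha_v^0)$ are then arbitrarily close for large $m$. Choose $m$ and $R$ first, and then $L$. □

*Proof of Theorem* 2. For (i), Lemma 1 with $w=1$ gives a diagonal matrix $A=\Delta^2$ for each $\Sigma_t$. Put $B_t^0=\Sigma_t\Delta(\Delta\Sigma_t\Delta)^{-1/2}$. Then $B_t^0B_t^{0\,\mathrm T}=\Sigma_t$, and
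$$\sum_j\{1-(B_t^0)_{jj}^2\}\leqslant\|B_t^0-\Delta\|_F^2=\mathcal W^2(\Sigma_t,A)\leqslant p\{d_1(\Sigma_t)+\epsilon\}.$$
For (ii), put $B_t^0=\Sigma_t^{1/2}$.

In both cases the $B_t^0$ are nearly sparse. Approximating them and normalizing the rows gives sparse matrices $B_t$ whose unit rows are within $\epsilon$ of those of $B_t^0$. Apply Lemma 5 with $\alpha_v^0=q_v$ in case (i), and with $\alpha_v^0=q_v\wedge(\alpha-2\epsilon)$ in case (ii). For small $\epsilon$ and large $L$, the spaces $H_j$ respect the budget.

The process equal to $B_t^0\tilde z_t$ on epoch $t$ is an exact realization, and each of its coordinates is within $\epsilon$ of that of $B_t\tilde z_t$. In case (i), $\Psi(q_v,\alpha_v^0)=0$. In case (ii), $|q_v-\bar d_1|\leqslant2\epsilon$ for all $v$. Both claims follow from (1). □

### A·4. *Proof of Theorem 3*

*Part* (i). Choose $A(u)$ measurably from the finite list given by Lemma 1. The triangle inequality for $\mathcal W$ gives $\mathrm{tr}\,A(u)\leqslant6p$. For each $i\leqslant D$, create a pool of $n=\lceil p/\epsilon\rceil$ independent standard normal variables. Let each node own each variable independently with probability $\pi=1\wedge\{M/(4Dn)\}$, and let $H_j$ be the span of the variables owned by node $j$. The expectation of $\sum_j\dim H_j$ is at most $pM/4$.

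For each value of $A(u)$, let the factor $b_{im}$ select uniformly a variable from pool $i$ that is owned by every node in its support. The factor *fails* if there is no such variable, or if another factor of the same matrix selects the same one. For fixed $i$ the supports are disjoint, so the selections are independent, and by symmetry each is uniform when it exists. The failure probability is thus at most $(1-\pi^w)^n+p/n$. This is eventually at most $2\epsilon$, because $M^w/p^{w-1}\to\infty$.

By Markov's inequality, some outcome has both
$$\sum_j\dim H_j\leqslant pM,\qquad\int_0^1\sum_{\text{failed}}|b_{im}(u)|_2^2\,du\leqslant24\epsilon p.$$
Fix this outcome, and give fresh independent variables to the failed factors. Let $X'(u)$ be the sum of the $b_{im}(u)$ multiplied by their variables, so that $X'(u)\sim\mathcal N\{0,A(u)\}$. The successful factors contribute an element of $H_j$ to coordinate $j$.

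With $N_0(u)$ as in (A1), the process $X(u)=N_0(u)X'(u)$ is a realization, and $\mathbb E|X(u)-X'(u)|_2^2=\mathcal W^2\{\Sigma(u),A(u)\}$. Hence (1) gives $\tau_M(X)^{1/2}\leqslant(\bar d_w+\epsilon)^{1/2}+(24\epsilon)^{1/2}$. □

*Part* (ii). Fix a realization and an optimal allocation, and take $P_j$ from Lemma 2. At time $u_t$, write $N=N_t$, $y_j=P_jX_j(u_t)$ and $|y|^2=\sum_j\|y_j\|^2\leqslant p$. Let $\mathbf N$ be the operator on $\oplus_j\mathrm{range}(P_j)$ with blocks $N_{jk}P_jP_k$. As in (2),
$$2|y|^2=2\sum_j\langle X_j(u_t),y_j\rangle\leqslant\mathrm{tr}\{\Sigma(u_t)N^{-1}\}+\langle y,\mathbf Ny\rangle.\tag{A5}$$

The operator $\mathbf N$ is a compression of $N\otimes I$, so its spectrum lies in $[0,D]$. Its compression $\mathbf N_S$ to the blocks in $S$, extended by zero, has spectrum in $[0,1]$ when $|S|\leqslant w$. Choose a polynomial $f$ with $f(0)=0$ and $|f(x)-(x-1)_+|\leqslant\eta$ on $[0,D]$. Then
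$$\mathbf N\preceq(1+\eta)I+f(\mathbf N),\qquad\|f(\mathbf N_S)\|\leqslant\eta\quad(|S|\leqslant w).$$

Expand $f(\mathbf N)$ over the walks $j_0,\ldots,j_r$ in the graph of $N$, allowing loops. Each walk contributes a bounded multiple of $P_{j_0}\cdots P_{j_r}$ to block $(j_0,j_r)$. By inclusion–exclusion, the walks whose node set is exactly $S$ contribute
$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(\mathbf N_{S'}).$$
For $|S|\leqslant w$, this operator has norm at most $2^w\eta$. It acts only on the blocks in $S$, and it vanishes unless $S$ is connected. The number of connected sets of size at most $w$ that contain a given node is bounded in terms of $D$ and $w$ alone. We may therefore fix $\eta$ so small that (A5) gives
$$|y|^2\leqslant p\,[1-d_w\{\Sigma(u_t)\}+2\epsilon]+C\mathcal R_t,\qquad\mathcal R_t=\sum\|P_{j_0}\cdots P_{j_r}\|_F.\tag{A6}$$
The last sum is over the walks of length at most $\deg f$ that stop on first reaching their $(w+1)$th distinct node. Stopping there is legitimate, because further projections cannot increase the norm and each walk has boundedly many continuations.

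Such a walk is determined by the ordered tuple $\mathbf j$ of its $w+1$ distinct nodes and by one of boundedly many patterns of repetition. Let $\kappa=\Lambda M/\epsilon$. For any finite-rank operator $U$, we have $\|UP_j\|_F\leqslant\|U\|_F$, and Lemma 2 gives $\sum_k\|UP_k\|_F^2\leqslant\kappa\|U\|_F^2$. Remove the projections from the right, using the first inequality at repeated nodes and the second at new nodes. Since $\sum_j\|P_j\|_F^2\leqslant pM$, each pattern satisfies
$$\sum_{\mathbf j}\|P_{j_0}\cdots P_{j_r}\|_F^2\leqslant pM\kappa^w.$$

Let $n(\mathbf j)$ count the times $u_t$ at which $\mathbf j$ induces a connected subgraph of the graph of $N_t$. By the Cauchy–Schwarz inequality,
$$\frac1{pL}\sum_t\mathcal R_t\leqslant\frac C{pL}\Big\{pM^{w+1}\sum_{\mathbf j}n(\mathbf j)^2\Big\}^{1/2}.\tag{A7}$$
The right side does not depend on the realization. Each graph has at most $Cp$ connected tuples, so by Condition 2, $n(\mathbf j)$ is a sum of $L$ independent indicators with means at most $Cp^{-w}$. Hence $\mathbb E\sum_{\mathbf j}n(\mathbf j)^2\leqslant C(pL+p^{1-w}L^2)$. The right side of (A7) then has expectation at most
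$$C\{M^{w+1}(L^{-1}+p^{-w})\}^{1/2}\to0,$$
uniformly in $u_1$. Averaging (A6) over $t$ and $u_1$, and using the second part of Lemma 2, gives $1-\tau_M(X)\leqslant1-\bar d_w+3\epsilon+o_p(1)$ simultaneously for all realizations. □

## REFERENCES

AFRATI, F. N. & ULLMAN, J. D. (2010). Optimizing joins in a map-reduce environment. *Proceedings of the 13th International Conference on Extending Database Technology*, 99–110.

BACKHAUSZ, Á., SZEGEDY, B. & VIRÁG, B. (2015). Ramanujan graphings and correlation decay in local algorithms. *Random Structures & Algorithms* **47**, 424–435.

BOMAN, E. G., CHEN, D., PAREKH, O. & TOLEDO, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra and its Applications* **405**, 239–248.

CSÓKA, E., GERENCSÉR, B., HARANGI, V. & VIRÁG, B. (2015). Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Structures & Algorithms* **47**, 284–303.

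DESHPANDE, Y., MONTANARI, A., O'DONNELL, R., SCHRAMM, T. & SEN, S. (2018). The threshold for SDP-refutation of random regular NAE-3SAT. arXiv:1804.05230.

DEY, D., BANERJEE, S., LINDQUIST, M. & DATTA, A. (2022). Graph-constrained analysis for multivariate functional data. arXiv:2209.06294.

ELON, Y. (2009). Gaussian waves on the regular tree. arXiv:0907.5065.

FRANK, M. & WOLFE, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly* **3**, 95–110.

GELFAND, A. E., SCHMIDT, A. M., BANERJEE, S. & SIRMANS, C. F. (2004). Nonstationary multivariate process modeling through spatially varying coregionalization. *Test* **13**, 263–312.

GUO, S., LI, D., QIAO, X. & WANG, Y. (2025). From sparse to dense functional data in high dimensions: revisiting phase transitions from a non-asymptotic perspective. *Journal of Machine Learning Research* **26**. arXiv:2306.00476.

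HORN, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics* **76**, 620–630.

JOHNSTON, N., LOVITZ, B., RUSSO, V. & SIKORA, J. (2025). The complexity of perfect quantum state classification. arXiv:2510.20789.

KESTEN, H. (1959). Symmetric random walks on groups. *Transactions of the American Mathematical Society* **92**, 336–354.

LANDAU, H. J. & POLLAK, H. O. (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty II. *Bell System Technical Journal* **40**, 65–84.

OLKIN, I. & PUKELSHEIM, F. (1982). The distance between two random vectors with given dispersion matrices. *Linear Algebra and its Applications* **48**, 257–263.

QIAO, X., GUO, S. & JAMES, G. M. (2019). Functional graphical models. *Journal of the American Statistical Association* **114**, 211–222.

QIAO, X., QIAN, C., JAMES, G. M. & GUO, S. (2020). Doubly functional graphical models in high dimensions. *Biometrika* **107**, 415–431.

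YUEN, H. P., KENNEDY, R. S. & LAX, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Transactions on Information Theory* **21**, 125–134.

ZAPATA, J., OH, S.-Y. & PETERSEN, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes. *Biometrika* **109**, 665–681.

ZHANG, L., BALADANDAYUTHAPANI, V., NEVILLE, Q., QUEVEDO, K. & MORRIS, J. S. (2021). Bayesian functional graphical models. arXiv:2108.05034.
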